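# Limits of the Recursive Mechanism: The Price of Polynomial Time for Private Relational Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive mechanism of Chen and Zhou releases a count over the output of a positive relational algebra query under $\epsilon$-differential privacy. Its exponential-time version has error governed by the *global* empirical sensitivity $\widetilde{GS}$. Its polynomial-time version has error governed by the larger *universal* empirical sensitivity $\widetilde{US}$, times a syntactic factor $S$. We ask how much of this loss is forced by the running time.

We prove three conditional lower bounds for all polynomial-time mechanisms. First, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a fixed COUNT DISTINCT query with $w\ge24$ owners per row requires error $\Omega(w\,\widetilde{GS}\log\log\widetilde{GS}/\epsilon)$ on some inputs with polynomially small $\epsilon$. This is $\Omega(w)$ times what exponential time achieves. Second, for general $K$-relations, no error bound polynomial in $\widetilde{GS}$, $1/\epsilon$ and the logarithm of the input size is attainable, unless NP has randomized quasi-polynomial algorithms. Third, under a randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, the error at every fixed $\epsilon$ is $\Omega(\widetilde{US}\log\log\widetilde{US}/\epsilon)$ on some inputs with $\widetilde{GS}=1$ and $S\le2$. Here the constant depends on the exponent of the running time. For the standard provenance annotation, we give a mechanism that removes the factor $S$ and matches the first and third bounds.

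## 1. Introduction

When a query contains unrestricted joins, one participant can affect arbitrarily many output tuples. A useful private mechanism must then adapt its noise to the database at hand. Chen and Zhou [6] showed how to do this for all of positive relational algebra. Each output tuple is annotated with a positive Boolean formula that records which sets of participants produce it. The noise is then calibrated to the effect of participants withdrawing.

They measure this effect in two ways. The global empirical sensitivity $\widetilde{GS}$, now often called down sensitivity, is the largest change that one withdrawal causes in any sub-database. The universal empirical sensitivity $\widetilde{US}$ is the largest number of tuples that depend on one participant. Their general mechanism has error $O(\widetilde{GS}\log\widetilde{GS}/\epsilon)$ and takes exponential time. Their efficient mechanism has error $O(S\,\widetilde{US}\log(S\,\widetilde{US})/\epsilon)$, where $S$ depends on how the annotations are written.

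### 1.1 Motivation

For subgraph counting, $S=1$ and $\widetilde{US}=\widetilde{GS}$, so efficiency costs nothing. Projection and union change this, because they let a tuple have several derivations. A participant may then be relevant to many tuples without ever being decisive for many at once.

Later mechanisms have reduced the logarithmic factor [10, 30], but to our knowledge no result shows that efficiency must cost anything in this model. Information-theoretic bounds cannot show it. The known lower bounds for privately evaluating a general function [4, 28] hide the function behind an oracle, whereas a database system can read every annotation.

The main difficulty is that small $\widetilde{GS}$ is a strong promise. It concerns every participant in each of exponentially many sub-databases. A reduction must keep this promise on no-instances, and on yes-instances it must hide a small set whose withdrawal destroys the whole answer.

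### 1.2 Contributions

Let $N$ denote the input size. Our contributions are as follows.

1) We determine the price of polynomial time for a fixed query. Let $Q_w$ count the distinct values in a table whose rows have $w$ owners. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best error bound in terms of $\widetilde{GS}$ that holds for all $\epsilon$ is $\Theta(w)$ times larger in polynomial time than in exponential time (Theorems 1 and 5).

2) We show that for general $K$-relations, the promise $\widetilde{GS}=1$ does not let an efficient mechanism reduce the exponent of $\widetilde{US}$ in the bound $\widetilde{US}/\epsilon$. This assumes that NP has no randomized quasi-polynomial algorithms (Theorem 2).

3) Assuming that $k$-Clique is not fixed-parameter tractable, we obtain a tight bound at every fixed $\epsilon$ (Theorem 3). It holds even when $S\le2$. On such inputs, the guarantee of the efficient recursive mechanism can be improved only by turning $\log$ into $\log\log$.

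4) We give a polynomial-time mechanism with error $O(\Lambda\log\log\Lambda/\epsilon)$, where $\Lambda=\min\{\widetilde{US},\,w\,\widetilde{GS}\}$ (Theorem 5). It shows that the bounds in 1) and 3) are tight. Its privacy proof requires that annotations are not rewritten between neighboring databases, which holds for the standard provenance rules.

Figure 1 summarizes the bounds.

| Input | Lower bound in polynomial time | Conditions | Upper bound in polynomial time |
|---|---|---|---|
| Query $Q_w$ | $\Omega(w\,\widetilde{GS}\log\log\widetilde{GS}/\epsilon)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$; some $\epsilon\ge N^{-\gamma}$ | $O(w\,\widetilde{GS}\log\log(w\,\widetilde{GS})/\epsilon)$ |
| $K$-relation with $\widetilde{GS}=1$ | $\Omega(\widetilde{US}^{1-\gamma}/\epsilon)$ | $\mathrm{NP}\not\subseteq\mathrm{BPQP}$; some $\epsilon\ge\widetilde{US}^{-\gamma}$ | $O(\widetilde{US}\log\log\widetilde{US}/\epsilon)$ |
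| $K$-relation with $\widetilde{GS}=1$, $S\le2$ | $\Omega(\widetilde{US}\log\log\widetilde{US}/\epsilon)$ | Clique Hypothesis; every fixed $\epsilon$ | $O(\widetilde{US}\log\log\widetilde{US}/\epsilon)$ |

*Figure 1: Error at constant failure probability. The constant $\gamma>0$ is arbitrary. In exponential time, error $O(\widetilde{GS}\log\log\widetilde{GS}/\epsilon)$ is attainable, which means $O(1/\epsilon)$ in the last two rows.*

## 2. Preliminaries

### 2.1 Privacy and Efficiency

A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in B]\le e^\epsilon\Pr[\mathcal A(D')\in B]+\delta$ for all neighbors $D,D'$ and all events $B$. Unless stated otherwise, a *mechanism* receives a rational $\epsilon\in(0,1]$ with its input and is private with $\delta=0$. It is *efficient* if its expected running time is polynomial in the input length and $1/\epsilon$. As usual, drawing a Laplace variable $\mathrm{Lap}(b)$ counts as one step.

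### 2.2 Complexity Assumptions

BPQP is the class of problems solvable with bounded error in randomized time $2^{(\log n)^{O(1)}}$. We also use the following form of $\mathrm{FPT}\ne\mathrm{W}[1]$, in which algorithms may be randomized and may depend on the parameter.

**Clique Hypothesis.** *For every $C$ there is a $k$ such that $k$-Clique on $n$-node graphs has no bounded-error algorithm with running time $O(n^C)$.*

Only Theorem 3 needs this hypothesis. We do not use the Exponential Time Hypothesis, whose refutation has recently been reported (see [22]).

### 2.3 Known Tools

**Fact 1 (Label Cover [2, 14, 31]).** For every $\xi>0$, SAT reduces in polynomial time to the following problem. An instance is a biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. The degrees and alphabets depend only on $\xi$. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. On yes-instances, some labeling satisfies all edges. On no-instances, no labeling satisfies more than a $\xi$ fraction.

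**Fact 2 (Unbalanced expanders [18, Theorem 3.3]).** Let $E$ be an irreducible polynomial of degree $M$ over a finite field $\mathbb F$. For a polynomial $f$ of degree less than $M$ and $y\in\mathbb F$, let $\Gamma_yf=\big((f^{2^i}\bmod E)(y)\big)_{0\le i<m}$. Every set $W$ of at most $2^m$ such polynomials satisfies
$$|\{(y,\Gamma_yf):y\in\mathbb F,\ f\in W\}|\ge(|\mathbb F|-(M-1)m)\,|W|.$$

**Fact 3 (Sorting networks [1]).** Each threshold function on $n$ variables has a positive formula that can be constructed in time $n^{O(1)}$.

**Fact 4 (Sparse vector [12, Theorem 3.23]).** Let $g_0,g_1,\dots$ have global sensitivity at most 1. Draw independent $Y\sim\mathrm{Lap}(4/\epsilon)$ and $Y_i\sim\mathrm{Lap}(8/\epsilon)$. For any fixed $\theta$, releasing the first $i$ with $g_i+Y_i\le\theta+Y$ is $(\epsilon/2)$-differentially private.

## 3. Problem Formulation

### 3.1 Sensitive $K$-Relations

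We use the model of [6, 17]. A *sensitive $K$-relation* $D=(P,R)$ has a finite set $P$ of participants and finitely many tuples. Each tuple $t$ carries a constant-free positive formula $R(t)$ over $P$ and a weight $q_t\ge0$. The size $N$ is the total length of this description.

For $X\subseteq P$, let $q(X)$ be the total weight of the tuples whose annotations hold when exactly the participants in $X$ are present. The true answer is $q(P)$. All our lower bounds use $q_t=1$.

**Definition 1 (Neighboring).** The relation $D-p$ is obtained by removing $p$ from $P$, replacing it by False, eliminating constants, and dropping the tuples annotated False. The relations $D$ and $D-p$ are neighbors. We write $D-T$ for the withdrawal of a set $T$.

Up to the order of operands, this is how the provenance annotation of a fixed query [17] changes when a participant withdraws. Chen and Zhou also allow annotations to be rewritten into certain equivalent forms. Our neighbors are neighbors in their sense, so our lower bounds apply to their model.

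### 3.2 Empirical Sensitivities and a Fixed Query

**Definition 2 (Empirical Sensitivities [6]).**
$$\widetilde{GS}=\max_{X\subseteq P,\ p\in P}\big(q(X\cup\{p\})-q(X)\big),\qquad \widetilde{US}=\max_{p\in P}\sum_{t:\ R(t)\text{ depends on }p}q_t .$$

Here "depends" refers to the truth table. The definition in [6] lies between this one and the one that counts all annotations in which $p$ occurs. All three agree on the inputs of Theorems 2 and 3.

The factor $S$ of [6] is the maximum of $S_{R(t),p}$ over all $t$ and $p$. This quantity is 1 at a leaf $p$ and 0 at other leaves. It is added at $\wedge$ and maximized at $\vee$.

The *width* of $D$ is the largest size of a minimal satisfying set of an annotation.

**Definition 3 (The Query $Q_w$).** The database has a table of participants and a table $E(t,x_1,\dots,x_w)$. Each $x_i$ references a participant, with repetitions allowed. A withdrawal deletes all rows that reference the participant. The query $Q_w$ is `SELECT COUNT(DISTINCT t) FROM E`.

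The annotation of $t$ is the disjunction, over its rows, of $x_1\wedge\dots\wedge x_w$. So the inputs of $Q_w$ are the $K$-relations in disjunctive normal form with terms of size at most $w$.

## 4. The Lower Bound Framework

All three lower bounds use one scheme. On a yes-instance, a few hidden participants can erase the answer, and privacy forces a large error. On a no-instance, $\widetilde{GS}$ is small. An efficient mechanism cannot tell the two cases apart, so it also errs on no-instances. All proofs are in the appendix.

Let $\mathrm{suc}(D)=\Pr[\,|\mathcal A(D)-q(P)|<q(P)/2\,]$. We say that $\mathcal A$ *fails* on $D$ if $\mathrm{suc}(D)<1/3$.

**Definition 4 (Ladder).** A ladder is a sequence $D_1,\dots,D_J$ of relations on the same participants, whose true answers satisfy $A_{j+1}=4A_j>0$. It is *$k$-collapsible* if there is a set $T$ with $|T|\le k$ such that no $D_j-T$ has any tuples.

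The first lemma is a standard packing argument [11, 19].

**Lemma 1.** *If a ladder is $k$-collapsible and $e^{\epsilon k}\le J/12$, then $\mathrm{suc}(D_j)\le1/6$ for some $j$. This also holds under $(\epsilon,\delta)$-differential privacy with $\delta\le1/(kJ)$.*

**Lemma 2.** *Suppose a reduction maps each sufficiently long instance of a decision problem to a ladder and to parameters with $e^{\epsilon k}\le J/12$. Suppose yes-instances give $k$-collapsible ladders. Then at least one of the following holds.*

- *For infinitely many no-instances, $\mathcal A$ fails on some $D_j$.*
- *The problem can be decided with bounded error by running the reduction and then running $\mathcal A$ $O(\log J)$ times on each $D_j$.*

## 5. Lower Bound for a Fixed Query

### 5.1 Hypergraphs with a Hidden Cover

The usual hardness of hypergraph vertex cover [8] guarantees that, on no-instances, every large vertex set contains some edge. We need every set to contain almost as many edges as it would in a random hypergraph.

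An edge will be a sequence of $h$ vertices. For a list of edges, let $\mu(X)$ be the fraction that lie entirely in $X$.

**Lemma 3.** *Fix $d\ge2$ and $\xi>0$, and let $h=4d$. There is a polynomial-time reduction from SAT to lists of $\Theta(n)$ edges on an $n$-element set $P$ with the following properties.*

1. *Each position of a random edge is uniform on $P$.*
2. *On yes-instances, some set of $n/d$ vertices meets every edge.*
3. *On no-instances, $\mu(X)\ge(|X|/n)^h-\xi$ for all $X\subseteq P$.*

The construction starts from Fact 1 and takes $P=V\times[d]^\Sigma$. The *pattern* of $d$ strings $x^1,\dots,x^d\in[d]^\Sigma$ is the vector $Z\in\{0,1\}^\Sigma$ in which $Z_j=1$ exactly when $x^i_j=1$ for some $i$. For independent uniform strings the pattern has law $\nu^\Sigma$, where $\nu(0)=a:=(1-1/d)^d\le1/e$.

For $s=\pm1$, let $\nu_s$ be the law on $\{0,1\}^2$ that has both marginals $\nu$ and satisfies $\nu_s(0,0)=(1+s)a^2$. It exists because $a\le1/2$. An edge is sampled in three steps.

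1. Choose a uniform $u\in U$, two independent uniform neighbors $v,v'$, and a uniform $b\in\{\pm1\}^{\Sigma'}$. Write $\pi=\pi_{uv}$ and $\pi'=\pi_{uv'}$.
2. Independently for each $j\in\Sigma$, draw $(Z^1_j,Z^2_j)\sim\nu_{b(\pi(j))}$ and $(Z^3_j,Z^4_j)\sim\nu_{-b(\pi'(j))}$.
3. Independently for each of $Z^1,\dots,Z^4$, draw $d$ uniform strings conditioned on having that pattern. Pair the first $2d$ strings with $v$ and the other $2d$ with $v'$.

### 5.2 From Hypergraphs to Smooth Counts

A first attempt is to annotate each tuple with the disjunction of $r$ random edges. On no-instances, the count then stays almost constant until most participants have left, but afterwards it may fall steeply. We therefore multiply it by a ramp that has bounded slope and is tiny wherever the fall can occur.

Given the hypergraph and an integer $r$, define a relation $D^\circ$ on $P$. It has one tuple for each choice of $r$ edges $e_1,\dots,e_r$ from the list, $2h$ vertices $p_1,\dots,p_{2h}$, and an integer $i$ with $h<i\le2h$. Repetitions are allowed. The annotation is
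$$\Big(\bigvee_{l=1}^r\ \bigwedge_{p\in e_l}p\Big)\ \wedge\ \big(\text{at least $i$ of the entries }p_1,\dots,p_{2h}\text{ are present}\big),$$
expanded into disjunctive normal form. Each term has at most $3h=12d$ variables.

**Lemma 4.** *Let $r\ge(8h4^h)^h$ and $\xi=1/r$. On no-instances, $D^\circ$ has $\widetilde{GS}\le3\,q(P)/n$.*

So on no-instances, each withdrawal removes at most a $3/n$ fraction of the true answer. On yes-instances, $n/d$ withdrawals remove all of it.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $w\ge24$ and $\gamma>0$. Every efficient mechanism for $Q_w$ has infinitely many inputs $(D,\epsilon)$, with $\epsilon\ge N^{-\gamma}$ and $\widetilde{GS}\to\infty$, on which its error is at least*
$$\frac{w}{200}\cdot\frac{\widetilde{GS}\,\ln\ln\widetilde{GS}}{\epsilon}$$
*with probability greater than $2/3$.*

The projection is essential. If every value $t$ has only one row, then $\widetilde{US}=\widetilde{GS}$, and Theorem 5 gives a bound without the factor $w$.

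## 6. Lower Bounds for General $K$-Relations

### 6.1 Staircase Relations

For a positive formula $\Phi$ over a variable set $W$, let $\mathrm{cut}(\Phi)$ be the least number of withdrawals that make it false. Let $\Theta_i$ be a positive formula stating that fewer than $i$ members of $W$ are absent.

Suppose that $\mathrm{cut}(\Phi)\ge1$ and $m\le|W|$. Consider the relation on $W$ whose $m$ tuples are annotated
$$\Phi\wedge\Theta_1,\ \dots,\ \Phi\wedge\Theta_m .$$
Let $D(\Phi,m,r)$ be the disjoint union of $r$ copies of it. Given $s\le|W|$, put
$$J=\lfloor(\log_2s)/4\rfloor,\qquad m_j=4^{J+j},\qquad D_j=D(\Phi,m_j,r)\quad(1\le j\le J).\tag{1}$$

**Lemma 5.** *The relations in (1) form a ladder with true answers $rm_j$, where $\sqrt s\le m_j\le s$. If $\mathrm{cut}(\Phi)\le\kappa$, the ladder is $r\kappa$-collapsible. If $\mathrm{cut}(\Phi)>s$, then $D_j$ has $\widetilde{GS}=1$ and $\widetilde{US}=m_j$.*

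It remains to construct formulas for which $\mathrm{cut}(\Phi)\le\kappa$ is hard to distinguish from $\mathrm{cut}(\Phi)>s$. A large ratio $s/\kappa$, as in [9], is not enough to match $\widetilde{US}$. We need $\kappa=s^{o(1)}$.

### 6.2 Subpolynomially Small $\epsilon$

**Lemma 6.** *Let $M$ be a power of two and let $M\le s\le2^M$. Given a nonempty 3-CNF formula $\psi$ with $M$ variables and at most $M$ clauses, one can construct in time $s^{O(\log^3M)}$ a positive formula $\Phi$, over at least $s$ variables, with $\mathrm{cut}(\Phi)\ge1$. If $\psi$ is satisfiable, then $\mathrm{cut}(\Phi)\le8M^3$. Otherwise $\mathrm{cut}(\Phi)>s$.*

The withdrawn set is meant to contain an encoding of every dyadic block of a satisfying assignment. By Fact 2, a set of size $s$ contains encodings of at most $s$ candidates per block. A short fingerprint can therefore name a candidate, and the formula ranges over fingerprints instead of assignments.

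**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $\gamma\in(0,1)$. Every efficient mechanism for $K$-relations has infinitely many inputs $(D,\epsilon)$ with*
$$\widetilde{GS}=1,\qquad\widetilde{US}\ge2^{(\log_2N)^{1-\gamma}},\qquad\epsilon\ge\widetilde{US}^{-\gamma},$$
*on which its error is at least $\widetilde{US}/2\ge\widetilde{US}^{1-\gamma}/(2\epsilon)$ with probability greater than $2/3$. In particular, no efficient mechanism has error polynomial in $\widetilde{GS}$, $1/\epsilon$ and $\log N$.*

### 6.3 Fixed $\epsilon$

For fixed $\epsilon$ and a known polynomial bound on the answer, the shifted inverse mechanism [13] has error $O(\widetilde{GS}\log N)$ in quasi-polynomial time. We therefore turn to a parameterized assumption. The next lemma adapts reductions of Marx [29] and Lin [27].

**Lemma 7.** *Fix $k_0\ge2$ and let $\kappa=\binom{k_0}2$. Let $s$ be either (a) $\lfloor n^{1/(2\kappa)}\rfloor$ or (b) $\lfloor(\log_2n)^{1/(4\kappa)}\rfloor$. Given an $n$-node graph, one can construct a positive formula $\Phi$ over $\kappa n^2$ variables with $\mathrm{cut}(\Phi)\ge1$, in polynomial time whose exponent does not depend on $k_0$. If the graph has a $k_0$-clique, then $\mathrm{cut}(\Phi)\le\kappa$. Otherwise $\mathrm{cut}(\Phi)>s$. In case (b), each $\Phi\wedge\Theta_i$ with $i\le s$ can be written with $S\le2$ within such a time bound.*

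**Theorem 3.** *Assume the Clique Hypothesis. For every $C$ there is a $c>0$ with the following property. Fix any rational $\epsilon\in(0,1]$ and any $\epsilon$-differentially private mechanism for $K$-relations with expected running time $O(N^C)$. There are infinitely many relations with $\widetilde{GS}=1$ on which its error is at least*
$$c\cdot\frac{\widetilde{US}\,\ln\ln\widetilde{US}}{\epsilon}$$
*with probability greater than $2/3$. They can be chosen to satisfy either of the following:*

- *(a) $\widetilde{US}\ge N^c$;*
- *(b) $S\le2$ and $\widetilde{US}\ge(\log N)^c$.*

### 6.4 Public Annotations

So far the annotations themselves are private. One might hope to do better when a relation $D^*$ is public, the input is $D^*-T$, and only the set $T$ must be protected. In this setting, let $N$ be the size of $D^*$.

**Theorem 4.** *Theorems 1–3 remain true for public annotations, provided that each hardness assumption is made against nonuniform algorithms.*

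## 7. A Matching Mechanism

### 7.1 Selecting a Truncation Level

Suppose that functions $F_\tau(D)$, for $\tau>0$, and a quantity $\Lambda=\Lambda(D)\ge4$ have the following properties.

- **Stability.** $0\le F_\tau(D)-F_\tau(D-p)\le\tau$.
- **Concavity.** $F_\tau(D)$ is concave and nondecreasing in $\tau$.
- **Exactness.** $F_\tau(D)=q(P)$ whenever $\tau\ge\Lambda$.

Let $g_i=(F_{2^{i+1}}-F_{2^i})/2^{i+1}$. Given $\beta\in(0,1)$, select $i$ by Fact 4 with $\theta=12\ln(4/\beta)/\epsilon$. Then release $F_{2^i}+\mathrm{Lap}(2^{i+1}/\epsilon)$. The mechanism does not need to know $\Lambda$. Selection procedures with comparable guarantees appear in [10, 30].

**Lemma 8.** *This mechanism is $\epsilon$-differentially private. With probability at least $1-\beta$, its error is at most $100\,\Lambda\ln(4\lceil\log_2\Lambda\rceil/\beta)/\epsilon$. The selected index has expectation at most $\lceil\log_2\Lambda\rceil+4$.*

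The function $F_\tau=\min_{T\subseteq P}\{q(P\setminus T)+\tau|T|\}$, used by the general mechanism of [6], has all three properties with $\Lambda=\max\{4,\widetilde{GS}\}$. This gives the exponential-time bound quoted in Figure 1.

### 7.2 The Relaxation

Assign to each formula a convex cone of pairs $(u,z)\in\mathbb R_{\ge0}\times\mathbb R_{\ge0}^P$, as follows:
$$\mathcal C_p=\{(u,z):u\le z(p)\},\qquad\mathcal C_{x\wedge y}=\mathcal C_x\cap\mathcal C_y,\qquad\mathcal C_{x\vee y}=\mathcal C_x+\mathcal C_y .$$
The last operation is the Minkowski sum. This translation of formulas into polyhedra is known in integer programming [15]. Define
$$F_\tau(D)=\max\Big\{\sum_tq_tu_t\ :\ (u_t,z_t)\in\mathcal C_{R(t)},\ \ u_t\le1,\ \ \sum_tq_tz_t(p)\le\tau\text{ for all }p\Big\}.\tag{2}$$
The two sides of a conjunction share one vector $z$. A participant who occurs on both sides is therefore charged only once, which is why $S$ disappears.

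**Theorem 5.** *With the functions (2), the mechanism of Section 7.1 is efficient and is $\epsilon$-differentially private for the neighbors of Definition 1. On a relation of width at most $w$, it satisfies the error bound of Lemma 8 with*
$$\Lambda=\max\big\{4,\ \min\{\widetilde{US},\,w\,\widetilde{GS}\}\big\}.$$

Reordering or regrouping operands does not change the cones. We do not claim privacy when annotations are rewritten by distributivity between neighboring inputs.

## 8. Related Work

Lipschitz extensions for node differential privacy were developed in [3, 25], at the same time as the recursive mechanism. Raskhodnikova and Smith [30] related them to down sensitivity and introduced the generalized exponential mechanism. Dong et al. [10] gave linear programs for SQL queries, with a doubly logarithmic overhead in the journal version. For queries with projection, their guarantee uses a quantity of the same kind as $\widetilde{US}$. Knop and Steinke [26] treated $Q_1$ by maximum flow. Fang, Dong and Yi [13] handled all monotone queries, in superpolynomial time in general.

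The closest lower bounds are those of Linder et al. [28] and Brown et al. [4]. They also combine group privacy with a hidden set of records. Their bounds are unconditional, but they count queries to an oracle. Blocki et al. [3] and Cummings and Durfee [7] proved NP-hardness of particular preprocessing tasks, which does not restrict other mechanisms. Georgiev and Hopkins [16] derived computational lower bounds for statistical estimation from the robustness that privacy implies, and Lemma 2 follows the same principle. The new element here is the construction of explicit relations that keep the empirical sensitivity small on every sub-database.

The four patterns in Lemma 3 form a biased version of Håstad's set-splitting test [20], which Holmerin [21] applied to vertex cover. Sharper approximation gaps for hypergraph vertex cover are known [8, 24], but our argument needs the counting bound in property 3. In Lemma 6, the idea of encoding a witness by an unbalanced expanding graph comes from Umans [32], and hashing inside a monotone formula comes from Marx [29]. The bitwise consistency tests in Lemma 7 follow [23, 27].

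## 9. Conclusion

Under the stated assumptions, the gap between the two recursive mechanisms cannot be closed. The factor $S$ can be removed for standard annotations, and the logarithm can be reduced to a double logarithm. What remains is the cost of polynomial time: a factor $\Theta(w)$ for the query $Q_w$, and the whole universal empirical sensitivity for general annotations. We leave open whether Theorem 2 follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

[4] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

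[5] J. L. Carter, M. N. Wegman. Universal classes of hash functions. *JCSS*, 1979.

[6] S. Chen, S. Zhou. Recursive mechanism: Towards node differential privacy and unrestricted joins. *SIGMOD*, 2013. arXiv:1304.4795.

[7] R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.

[8] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

[9] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.*, 2004.

[10] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022. Journal version: doi:10.1145/3697831.

[11] W. Dong, K. Yi. Universal private estimators. *PODS*, 2023.

[12] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

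[13] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[14] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[15] S. Fiorini, T. Huynh, S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Math. Program.*, 2021.

[16] K. Georgiev, S. B. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

[17] T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *PODS*, 2007.

[18] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[19] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[20] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[21] J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within $2-\epsilon$. *STOC*, 2002.

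[22] P. Kamath, R. Kumar, P. Manurangsi. Differential privacy meets fixed parameter tractability: Algorithms and lower bounds. arXiv:2609.12508.

[23] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 2019.

[24] Karthik C. S., D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775.

[25] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[26] A. Knop, T. Steinke. Counting distinct elements under person-level differential privacy. *NeurIPS*, 2023.

[27] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. *ICALP*, 2019.

[28] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[29] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *CCC*, 2010.

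[30] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016. See also arXiv:1504.07912.

[31] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[32] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

## Appendix A. Proofs

### Proof of Lemma 1

All the relations $D_j-T$ equal the same empty relation $D_0$ on $P\setminus T$. The intervals $B_j=(A_j/2,\,3A_j/2)$ are disjoint, so $\Pr[\mathcal A(D_0)\in B_j]\le1/J$ for some $j$. Group privacy gives
$$\mathrm{suc}(D_j)\le e^{\epsilon k}(1/J+k\delta)\le1/6.\qquad\square$$

### Proof of Lemma 2

Suppose the first alternative is false. Then, for all but finitely many no-instances, $\mathrm{suc}(D_j)\ge1/3$ for every $j$. On yes-instances, Lemma 1 gives a $j$ with $\mathrm{suc}(D_j)\le1/6$.

With $O(\log J)$ runs on each $D_j$, we can estimate all $J$ probabilities to within less than $1/12$, with confidence $0.9$. Accept if some estimate is below $1/4$. The finitely many exceptions are handled by a table. By Markov's inequality, truncating the computation turns an expected time bound into a worst-case bound. $\square$

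### Proof of Lemma 3

Given $u$, the sampling procedure has a constant number of outcomes, whose probabilities are rational with a constant common denominator. So it amounts to a uniform choice from a list of $\Theta(n)$ edges.

*Property 1.* Given $u,v,v',b$, each of $Z^1,\dots,Z^4$ has law $\nu^\Sigma$. Hence each sampled string is uniform. By biregularity, $v$ and $v'$ are each uniform on $V$.

*Property 2.* Let $\ell$ satisfy all edges, and let $T=\{(v,x):x_{\ell(v)}=1\}$. Then $|T|=n/d$. Suppose $b(\ell(u))=-1$. Since $\nu_{-1}(0,0)=0$, one of $Z^1_{\ell(v)}$ and $Z^2_{\ell(v)}$ is 1. So one of the first $2d$ vertices lies in $T$. If $b(\ell(u))=1$, the same argument applies to $v'$.

*Property 3.* Fix $X\subseteq P$. Let $\sigma_v$ be the fraction of strings $x$ with $(v,x)\in X$, so that $\mathbb E_v\sigma_v=\sigma:=|X|/n$. Let $g_v(Z)$ be the probability that $d$ uniform strings, conditioned on having pattern $Z$, all give vertices $(v,x)\in X$. Then $0\le g_v\le1$ and $\mathbb E_{\nu^\Sigma}\,g_v=\sigma_v^d$.

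Let $\chi(z)=(z-(1-a))/\sqrt{a(1-a)}$. The products $\prod_{j\in\alpha}\chi(Z_j)$, for $\alpha\subseteq\Sigma$, form an orthonormal basis under $\nu^\Sigma$. The coefficients of $g_v$ in this basis satisfy
$$\hat g_v(\emptyset)=\sigma_v^d,\qquad\sum_\alpha\hat g_v(\alpha)^2\le1.$$
Under $\nu_s$ we have $\mathbb E[\chi(z)\chi(z')]=s\rho$, where $\rho=a/(1-a)<0.6$. Therefore, given $u,v,v',b$,
$$\mathbb E[g_v(Z^1)g_v(Z^2)]=\sum_\alpha\hat g_v(\alpha)^2\rho^{|\alpha|}\prod_{j\in\alpha}b(\pi(j)).$$
The same identity holds for $v'$, with $\pi'$ and $-\rho$ in place of $\pi$ and $\rho$.

Let $\mathrm{odd}(\alpha)$ be the set of labels that have an odd number of $\pi$-preimages in $\alpha$. Define $\mathrm{odd}'$ from $\pi'$ in the same way. Multiplying the two identities and averaging over $b$ gives
$$\mu(X)=\mathbb E_{u,v,v'}\sum_{\mathrm{odd}(\alpha)=\mathrm{odd}'(\alpha')}\hat g_v(\alpha)^2\,\hat g_{v'}(\alpha')^2\,\rho^{|\alpha|}(-\rho)^{|\alpha'|}.$$

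If the common set is empty, then $|\alpha'|$ is even and the term is nonnegative. Among these terms we keep only $\alpha=\alpha'=\emptyset$. By Jensen's inequality, it contributes
$$\mathbb E_u\big(\mathbb E_{v\sim u}\,\sigma_v^{2d}\big)^2\ge\sigma^{4d}.$$

In every other term, $\pi(\alpha)\cap\pi'(\alpha')\ne\emptyset$. Since $m\rho^m\le1$ for all $m\ge1$, these terms have total absolute value at most
$$\mathbb E_{u,v,v'}\sum_{\pi(\alpha)\cap\pi'(\alpha')\ne\emptyset}\frac{\hat g_v(\alpha)^2\,\hat g_{v'}(\alpha')^2}{|\alpha|\,|\alpha'|}.\tag{3}$$

To bound (3), we define a random labeling. For each $v$, choose a nonempty $\alpha$ with probability $\hat g_v(\alpha)^2$ and take a uniform element of it. With the remaining probability, use an arbitrary label. For each $u$, choose a uniform neighbor $v'$, draw a fresh label for $v'$ in the same way, and project it by $\pi_{uv'}$. The expected fraction of satisfied edges is at least (3). On a no-instance, (3) is therefore at most $\xi$. $\square$

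### Proof of Lemma 4

Let $\sigma=|X|/n$. For a uniformly random tuple, the two conjuncts of its annotation are independent. Hence $q(X)/q(P)=\eta(X)\lambda(\sigma)$, where
$$\eta(X)=1-(1-\mu(X))^r,\qquad\lambda(\sigma)=\frac1h\,\mathbb E\max\{0,\ \mathrm{Bin}(2h,\sigma)-h\}.$$
Coupling the binomials gives $\lambda(\sigma+1/n)-\lambda(\sigma)\le2/n$. A union bound gives
$$\lambda(\sigma)\le\Pr[\mathrm{Bin}(2h,\sigma)\ge h+1]\le4^h\sigma^{h+1}.$$

Let $X'=X\cup\{p\}$ with $p\notin X$. Property 1 of Lemma 3 gives $\mu(X')-\mu(X)\le h/n$. Put $y=r\sigma^h$. Property 3 gives $r\mu(X)\ge y-1$. Therefore
$$\eta(X')-\eta(X)\le\frac{rh}n(1-\mu(X))^{r-1}\le\frac{rh}n\,e^{1-r\mu(X)}\le\frac{rh}n\,e^{2-y}.$$
Since $\eta\le1$, we obtain
$$\frac{q(X')-q(X)}{q(P)}\le\frac2n+\frac{rh}n\,e^{2-y}\,4^h\sigma^{h+1}=\frac2n+\frac{e^2h4^h}{n\,r^{1/h}}\;y^{1+1/h}e^{-y}.$$
We have $y^{1+1/h}e^{-y}\le1$ for all $y\ge0$, and $r^{1/h}\ge8h4^h$. So the right side is at most $3/n$. $\square$

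### Proof of Theorem 1

Let $d=\lfloor w/12\rfloor$, so that $d\ge2$ and $d\ge w/24$. Choose an integer $r\ge\max\{(8h4^h)^h,\,1/\gamma\}$, and apply Lemma 3 with $\xi=1/r$. Then $D^\circ$ is an input of $Q_w$. It has polynomial size and at least $n^r$ tuples.

Let $J=\lceil\log_2n\rceil$, and let $D_j$ contain $4^j$ copies of each tuple of $D^\circ$. Put
$$k=n/d,\qquad L=\lfloor\ln(J/12)\rfloor,\qquad\epsilon=L/k.$$
Then $e^{\epsilon k}\le J/12$, and for large $n$ we have $1\ge\epsilon\ge1/n\ge N^{-\gamma}$. Every term of every annotation contains an edge, so on yes-instances the ladder is $k$-collapsible.

By Lemma 2 and the assumption, the mechanism fails on some $D_j$ for infinitely many no-instances. For such a $D_j$, Lemma 4 gives $\widetilde{GS}\le3A_j/n$. So, with probability greater than $2/3$, the error is at least
$$\frac{A_j}2\ge\frac{n\,\widetilde{GS}}6=\frac{dL\,\widetilde{GS}}{6\epsilon}\ge\frac{wL\,\widetilde{GS}}{144\,\epsilon}.$$
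Finally, $A_j/n\le\widetilde{GS}\le n^{O(1)}$. Hence $\widetilde{GS}\to\infty$ and $\ln\ln\widetilde{GS}\le L+O(1)$. Since $L\to\infty$, the stated bound holds for large $n$. $\square$

### Proof of Lemma 5

All annotations are true when everyone is present, so the true answer of $D_j$ is $rm_j$. The choice of $J$ gives $4^{J+1}\ge\sqrt s$ and $4^{2J}\le s$. Withdrawing a minimum cut from each of the $r$ copies removes all tuples.

Now suppose $\mathrm{cut}(\Phi)>s$. For $i\le s$, the formula $\Theta_i$ implies $\Phi$, so $\Phi\wedge\Theta_i$ has the truth table of $\Theta_i$. A copy in which $x$ participants are absent therefore contributes $\max\{0,m_j-x\}$ to the count. This gives $\widetilde{GS}=1$. Each $\Theta_i$ depends on every variable of its copy, which gives $\widetilde{US}=m_j$. $\square$

### Proof of Lemma 6

We construct a positive formula $\Psi$ in which a variable is true when it belongs to the withdrawn set $T$. The formula $\Phi$ is its dual, obtained by exchanging $\wedge$ with $\vee$ and True with False. Withdrawing $T$ falsifies $\Phi$ exactly when $T$ satisfies $\Psi$.

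*Encoding.* Let $m=\lceil\log_2(s+1)\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with more than $Mm$ elements, so $|\mathbb F|\le4M^2$. Regard $x\in\mathbb F_2^M$ as the coefficient vector of a polynomial over $\mathbb F$. The maps $\Gamma_y$ of Fact 2 are then $\mathbb F_2$-linear. By that fact, any $s+1$ distinct vectors give at least $s+1$ distinct pairs $(y,\Gamma_yx)$.

The variables are the triples $(I,y,a)$, where $I$ is a dyadic interval of $[M]$, $y\in\mathbb F$ and $a\in\mathbb F^m$. There are more than $s$ of them.

For a set $T$ of variables, we define sets $\mathcal L_I\subseteq\mathcal L'_I$ of vectors supported on $I$. If $I=\{i\}$, let $\mathcal L'_I=\{0,e_i\}$, where $e_i$ is the $i$th unit vector. If $I$ has halves $I_0$ and $I_1$, let $\mathcal L'_I=\mathcal L_{I_0}+\mathcal L_{I_1}$. In both cases, let
$$\mathcal L_I=\{x\in\mathcal L'_I:(I,y,\Gamma_yx)\in T\text{ for all }y\in\mathbb F\}.$$
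If $|T|\le s$, then $|\mathcal L_I|\le s$ and $|\mathcal L'_I|\le s^2$ for every $I$.

*Fingerprints.* Let $\mathbb F'$ be the smallest field of characteristic two with at least $M^2s^4$ elements. For $\zeta\in\mathbb F'$, define the linear map $H_\zeta x=\sum_ix_i\zeta^{i-1}$. Two distinct vectors collide for fewer than $M$ values of $\zeta$. If $|T|\le s$, the sets $\mathcal L'_I$ contain at most $Ms^4$ pairs in total. So some $H_\zeta$ is injective on every $\mathcal L'_I$. We call such a $\zeta$ *good* for $T$.

*The formula.* Fix $\zeta$. For an $\mathbb F_2$-linear map $B$ on $\mathbb F_2^M$ and a value $c$ in its codomain, we define formulas $\Psi'_I(B,c)$ and $\Psi_I(B,c)$. If $I=\{i\}$, then $\Psi'_I(B,c)$ is the truth value of the statement $c\in\{0,Be_i\}$. Otherwise,
$$\Psi'_I(B,c)=\bigvee_{c_0+c_1=c}\Psi_{I_0}(B,c_0)\wedge\Psi_{I_1}(B,c_1).$$
In both cases,
$$\Psi_I(B,c)=\bigvee_{z\in\mathbb F'}\ \bigwedge_{y\in\mathbb F}\ \bigvee_{a\in\mathbb F^m}\Big[(I,y,a)\wedge\Psi'_I\big((B,H_\zeta,\Gamma_y),(c,z,a)\big)\Big].$$

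We claim that if some $x\in\mathcal L_I$ has $Bx=c$, then $T$ satisfies $\Psi_I(B,c)$, and that the converse holds when $\zeta$ is good. We make the same claim for $\mathcal L'_I$ and $\Psi'_I$, and prove both by induction on $|I|$.

- For $\Psi'_I$, the claim holds by definition when $|I|=1$. Otherwise it follows from the claims for the two halves and the linearity of $B$.
- For $\Psi_I$, suppose $x\in\mathcal L_I$ has $Bx=c$. Choosing $z=H_\zeta x$ and $a=\Gamma_yx$ satisfies the formula.
- Conversely, suppose $\zeta$ is good and $\Psi_I(B,c)$ holds through the value $z$. For each $y$, there is then an $x^y\in\mathcal L'_I$ with $Bx^y=c$, $H_\zeta x^y=z$ and $(I,y,\Gamma_yx^y)\in T$. By injectivity, all the $x^y$ are equal. Their common value lies in $\mathcal L_I$.

Write a literal of $\psi$ as a condition $x_i=b$, and let $\mathrm{pr}_i(x)=x_i$. Define
$$\Psi=\bigwedge_{\zeta\in\mathbb F'}\ \bigvee_{z\in\mathbb F'}\ \bigwedge_{\text{clauses of }\psi}\ \ \bigvee_{(x_i=b)\text{ in the clause}}\Psi_{[M]}\big((H_\zeta,\mathrm{pr}_i),(z,b)\big),$$
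where each inner formula is built from the current $\zeta$. The empty set does not satisfy $\Psi$, so $\mathrm{cut}(\Phi)\ge1$.

*Correctness.* Suppose $x$ satisfies $\psi$. Let $x_I$ agree with $x$ on $I$ and vanish elsewhere. Let $T$ consist of all triples $(I,y,\Gamma_yx_I)$. Then $|T|\le2M|\mathbb F|\le8M^3$, and $x_I\in\mathcal L_I$ for every $I$. Taking $z=H_\zeta x$ for each $\zeta$ shows that $T$ satisfies $\Psi$.

Conversely, suppose $|T|\le s$ and $T$ satisfies $\Psi$. Take a good $\zeta$ and the corresponding $z$. Each clause is satisfied by a vector in $\mathcal L_{[M]}$ whose fingerprint is $z$. There is only one such vector, so it satisfies $\psi$.

*Size.* Each of the $\log_2M+1$ levels lengthens $c$ by $O(\log s\log M)$ bits. So $c$ always has $O(\log s\log^2M)$ bits, and each level multiplies the size by $s^{O(\log^2M)}$. The total size and construction time are $s^{O(\log^3M)}$. $\square$

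### Proof of Theorem 2

Choose an integer $a\ge2$ with $a/(a+3)>1-\gamma$. Given a padded instance of 3-SAT, apply Lemma 6 with $s=2^{(\log_2M)^a}$. Build the ladder (1) with $r=1$, using Fact 3 for the $\Theta_i$. Put $k=8M^3$ and $\epsilon=1/k$. For large $M$, we have $e^{\epsilon k}=e\le J/12$.

The reduction takes time $2^{O((\log M)^{a+3})}$, and so does each run of the mechanism. By Lemmas 2 and 5, the mechanism fails on infinitely many relations with $\widetilde{GS}=1$ and $q(P)=\widetilde{US}\ge\sqrt s$. For large $M$, these satisfy
$$\log_2\widetilde{US}\ge\tfrac12(\log_2M)^a\ge(\log_2N)^{1-\gamma},\qquad 1/\epsilon=8M^3\le\widetilde{US}^{\gamma}.$$
For the last assertion, both $1/\epsilon$ and $\log N$ are $\widetilde{US}^{o(1)}$ on these inputs. $\square$

### Proof of Lemma 7

*Tests.* For each pair $\{i,j\}\subseteq[k_0]$, create a block of $n^2$ variables, one for each assignment of nodes to $i$ and $j$. Call a variable *valid* if its two nodes are adjacent.

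Write nodes in binary. For each $i$, each $j,j'\ne i$ (possibly equal), and each bit position, form a *test*. It is the union of two sets:

- the valid variables of block $\{i,j\}$ whose node for $i$ has that bit equal to 0;
- the valid variables of block $\{i,j'\}$ whose node for $i$ has that bit equal to 1.

There are $O(\log n)$ tests. The $\kappa$ variables describing a clique meet every test.

Conversely, suppose a set with at most one variable per block meets every test. The tests with $j=j'$ force a valid variable in each block. If two blocks disagreed on the node for $i$, they would differ in some bit, and one of the two tests for that bit and those blocks would be missed. So the set describes a clique.

*The formula.* Let $\mathcal H$ be a universal family of $O(n^4)$ hash functions from the variables to $[s^2]$, in which two variables collide with probability at most $1/s^2$ [5]. Every set of at most $s$ variables is mapped injectively by some $H\in\mathcal H$. Define
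$$\Phi=\bigvee_{H\in\mathcal H}\ \bigwedge_{c\in[s^2]^\kappa}\ \bigvee_{\text{tests }e}\ \ \bigwedge_{p\in e:\ H(p)=c_{\mathrm{block}(p)}}p .$$
Withdrawing $T$ falsifies $\Phi$ exactly when, for every $H$, there is a $c$ such that the set $\{p\in T:H(p)=c_{\mathrm{block}(p)}\}$ meets every test. This fails for $T=\emptyset$, and it holds for the $\kappa$ variables of a clique.

Suppose it holds for some $T$ with $|T|\le s$. Take $H$ injective on $T$. The selected set has at most one variable per block, so the graph has a clique. The size of $\Phi$ is $O(n^6s^{2\kappa}\log n)$, which is $O(n^8)$.

*Case (b).* Here $s^{2\kappa}\le\sqrt{\log_2n}$. Expanding $\Phi$ into disjunctive normal form gives $O(n^4)\cdot(O(\log n))^{\sqrt{\log_2n}}=n^{4+o(1)}$ terms. After deleting repeated variables within each term, we have $S_{\Phi,p}\le1$.

For the thresholds, let $\Theta(Y,a)$ state that at most $a$ members of $Y$ are absent. For a single variable, this is the variable itself or True. Otherwise, split $Y$ into halves and write
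$$\Theta(Y,a)=\bigvee_{a'=0}^a\Theta(Y_0,a')\wedge\Theta(Y_1,a-a').$$
The two sides of each conjunction have disjoint variables, so $S_{\Theta,p}\le1$. By induction, a recursion of depth $l$ has at most $2^l\binom{l+a}a\le2^{2l+a}$ leaves. This is $O(n^5)$ for $l=\lceil\log_2(\kappa n^2)\rceil$ and $a<s\le\log_2n$. Hence $\Phi\wedge\Theta_i$ has size $O(n^8)$ and $S\le2$. $\square$

### Proof of Theorem 3

Apply Lemma 7 in the desired case, and build the ladder (1) with
$$r=\lfloor\ln(J/12)/(\epsilon\kappa)\rfloor,\qquad k=r\kappa.$$
In case (a), use Fact 3 for the $\Theta_i$. Then $e^{\epsilon k}\le J/12$, and $J,r\to\infty$ as $n\to\infty$. For large $n$, the whole ladder has size at most $n^{a_0}$, where $a_0$ is an absolute constant.

The algorithm of Lemma 2 therefore runs in time $O(n^{C'})$, where $C'$ depends only on $C$. By the Clique Hypothesis, we can choose $k_0$, depending only on $C$, so that $k_0$-Clique has no such algorithm. By Lemmas 2 and 5, the mechanism then fails on infinitely many relations with $\widetilde{GS}=1$ and true answer $r\,\widetilde{US}$.

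Since $\widetilde{US}\le4^{2J}$, we have $\ln\ln\widetilde{US}\le\ln J+O(1)$. So for large $n$, with probability greater than $2/3$, the error is at least
$$\frac{r\,\widetilde{US}}2\ge\frac{\widetilde{US}\,\ln\ln\widetilde{US}}{3\kappa\epsilon}.$$
The inequalities $\widetilde{US}\ge\sqrt s$ and $N\le n^{a_0}$ give (a) and (b), for a constant $c$ that depends only on $\kappa$. $\square$

### Proof of Theorem 4

It suffices to prove a nonuniform version of Lemma 2. Group the instances of each length by their parameters $(J,k,\epsilon,A_1)$. In our three reductions there are polynomially many groups. Fix one group, and fix a collapsing set $T(x)$ for each yes-instance $x$ in it.

For instances $x_1,\dots,x_J$ in the group, let $D^*$ be the disjoint union of $D_1(x_1),\dots,D_J(x_J)$. Put
$$E_j=D^*-\bigcup_{i\ne j}T(x_i).$$
This is $D_j(x_j)$ together with participants who occur in no annotation, so it has the same answer and sensitivities as $D_j(x_j)$. It can be computed from $x_j$ and the *context* $(j,(x_i,T(x_i))_{i\ne j})$, even when $x_j$ is a no-instance. We say that the context *exposes* $x_j$ if $\mathrm{suc}(E_j)\le1/6$ when $D^*$ is public.

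If all the $x_i$ are yes-instances, then every $E_j$ is within $k$ withdrawals of $D^*-\bigcup_iT(x_i)$. By the proof of Lemma 1, some $x_j$ is exposed by its context.

Now draw the $x_i$ independently and uniformly from any nonempty set $\mathcal Y$ of yes-instances. By averaging, some fixed context exposes at least a $1/J$ fraction of $\mathcal Y$. Remove those instances and repeat. For instances of length $n$, after $O(Jn)$ rounds we have a list of contexts that exposes every yes-instance.

With these lists as advice, estimate the success probability of the given instance in each context of its group. Accept if some estimate is below $1/4$. As in Lemma 2, this decides the problem, unless the mechanism fails on $E_j$ for infinitely many no-instances $x_j$. The overhead is polynomial with an absolute exponent, and $D^*$ obeys the same size bounds as a whole ladder. The proofs of Theorems 1–3 now apply. $\square$

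### Proof of Lemma 8

By stability, adding a participant changes $F_{2^{i+1}}-F_{2^i}$ by an amount in $[-2^i,2^{i+1}]$. So each $g_i$ has global sensitivity at most 1. The selection and the final release each use a budget of $\epsilon/2$.

Let $i^*=\lceil\log_2\Lambda\rceil$. By exactness, $g_i=0$ for all $i\ge i^*$. Each of the following four events fails with probability at most $\beta/4$:

- $|Y|\le4\ln(4/\beta)/\epsilon$;
- $|Y_{i^*}|\le8\ln(4/\beta)/\epsilon$;
- $|Y_i|\le8\ln(4i^*/\beta)/\epsilon$ for all $i<i^*$;
- the final noise has absolute value at most $\ln(4/\beta)$ times its scale.

Suppose all four hold. Then the selected index satisfies $i\le i^*$, so the final noise is at most $4\Lambda\ln(4/\beta)/\epsilon$. If $i=i^*$, there is no bias. If $i<i^*$, then $g_i\le24\ln(4i^*/\beta)/\epsilon$, and concavity gives
$$0\le q(P)-F_{2^i}=F_{2^{i^*}}-F_{2^i}\le2^{i^*}\cdot\frac{F_{2^{i+1}}-F_{2^i}}{2^i}\le4\Lambda g_i .$$
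Adding the bias and the noise gives the error bound.

Given $Y$, each round from $i^*$ onward stops with probability at least $\frac12e^{-\epsilon|Y|/8}$. The expected number of such rounds is at most $2\,\mathbb E\,e^{\epsilon|Y|/8}=4$. $\square$

### Proof of Theorem 5

Let $\mathcal C_{\mathrm{True}}$ be the whole nonnegative orthant, and let $\mathcal C_{\mathrm{False}}=\{(u,z):u=0\}$. By induction, every cone contains the origin and is closed under decreasing $u$ and increasing $z$. It follows that eliminating constants does not change a cone. If $p$ does not occur in a formula, its cone places no condition on $z(p)$.

*Stability.* Let $x'$ be the formula $x$ with $p$ replaced by False. Since $\mathcal C_{\mathrm{False}}\subseteq\mathcal C_p$, we have $\mathcal C_{x'}\subseteq\mathcal C_x$. Hence $F_\tau(D-p)\le F_\tau(D)$.

For the other inequality, we show by induction that
$$(u,z)\in\mathcal C_x\ \Longrightarrow\ \big(\max\{0,u-z(p)\},\,z\big)\in\mathcal C_{x'}.\tag{4}$$
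This is immediate for variables and conjunctions. For a disjunction, write $(u,z)=(u_1,z_1)+(u_2,z_2)$ and apply (4) to both parts. Then decrease the first coordinate, using
$$\max\{0,u_1-z_1(p)\}+\max\{0,u_2-z_2(p)\}\ge\max\{0,u-z(p)\}.$$
Applying (4) to an optimal solution for $D$ gives a feasible solution for $D-p$. Its value is smaller by at most $\sum_tq_tz_t(p)\le\tau$.

*Concavity and running time.* With one pair $(u,z)$ for each subformula, (2) is a linear program of polynomial size. Its value is concave and nondecreasing in the right-hand side $\tau$. Once $2^i\ge q(P)$, exactness (proved next) gives $g_i=0$, so no further programs need to be solved. By Lemma 8, the expected running time is polynomial.

*Exactness.* By induction, $(1,\mathbf 1_e)\in\mathcal C_x$ for every set $e$ that satisfies $x$. Suppose each tuple $t$ picks a random minimal satisfying set $e_t$. Define the *load* of $p$ as $\sum_tq_t\Pr[p\in e_t]$. Since the cones are convex, $F_\tau(D)=q(P)$ whenever some choice of distributions makes every load at most $\tau$.

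If $p$ lies in a minimal satisfying set of $R(t)$, then $R(t)$ depends on $p$. So every choice has all loads at most $\widetilde{US}$.

By the minimax theorem, the least possible maximum load equals
$$\max_\omega\ \sum_tq_t\min_e\sum_{p\in e}\omega(p),$$
where $\omega$ ranges over probability vectors on $P$, and $e$ ranges over the minimal satisfying sets of $R(t)$.

Fix $\omega$, and let $T_y=\{p:\omega(p)>y\}$. Withdrawing $T_y$ removes $t$ exactly when $y<\min_e\max_{p\in e}\omega(p)$. Since $|e|\le w$,
$$\sum_tq_t\min_e\sum_{p\in e}\omega(p)\le w\int_0^\infty\big(q(P)-q(P\setminus T_y)\big)\,dy\le w\,\widetilde{GS}\int_0^\infty|T_y|\,dy=w\,\widetilde{GS}.$$
So $F_\tau(D)=q(P)$ for all $\tau\ge\min\{\widetilde{US},\,w\,\widetilde{GS}\}$, and Lemma 8 completes the proof. $\square$
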